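# Variable-Height Gait Generation on Prescribed Footsteps: The Minimum Preview up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how far ahead a humanoid must know its footsteps when the height of its center of mass may vary in an interval $[h,H]$. The model is the 3D variable-height inverted pendulum on a flat floor, with fixed step timing and the moving ZMP constraint of intrinsically stable MPC (IS-MPC). The plans are straight walks that may pause by stepping in place and may reverse after a pause. An explicit inequality limits the height range and the ratio of the longest to the shortest step. The preview that IS-MPC needs for its feasibility guarantee diverges logarithmically as the foot shrinks. If pauses can be arbitrarily long, no controller avoids this divergence. If pauses are bounded, any positive height range removes it: we construct a recursively feasible generator for point feet. For point feet and fixed $H>h$, the minimum preview is the fraction $\sqrt h/(\sqrt h+\sqrt H)$ of the longest pause, up to a constant. These facts follow from one formula, which holds uniformly in foot size, height range and pause length.

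## I. Introduction

A humanoid that keeps its Zero Moment Point (ZMP) inside the support polygon must set its Center of Mass (CoM) in motion before it steps. Gait generators therefore look ahead along the footstep plan, as in preview control [1] and Model Predictive Control (MPC) [2]. This preview is also a delay, since the robot cannot obey a new command any sooner.

Scianca, De Simone, Lanari and Oriolo [3] gave an explicit sufficient preview. Their IS-MPC scheme uses the Linear Inverted Pendulum (LIP) of height $h$. According to [3, Proposition 5], it is recursively feasible on given footsteps if

$$T_p\ \ge\ T_c+\frac1\eta\log\frac{2v}{\eta d},\qquad \eta=\sqrt{g/h}. \tag{1}$$

Here $T_p$ and $T_c$ are the preview and control horizons, $d$ is the size of the ZMP admissible region, and $v$ bounds the speed of its center. The right-hand side diverges as $d\to0$. For linear systems, the value of preview for safety was studied by Liu and Ozay [4], [5], and a similar logarithmic condition appears in [4, Example 2].

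A robot, however, has an input that the LIP ignores: it can move its CoM vertically. The benefit for planar balance is analyzed in [6], [7]. Caron et al. [8] characterize capturability of the 3D variable-height pendulum and use it to generate gaits. The controllers of [9], [10] cross stepping stones without ankle torque, using one or two steps of preview, with footholds constrained in the sagittal plane and free step durations. We know of no lower bound on preview that covers all height strategies. Nor do we know of a finite-preview guarantee for 3D point-foot walking in an arbitrarily small height range, with footholds, timing and ZMP path all prescribed.

In this paper we ask how far (1) can be improved when the height may range over $[h,H]$. Our results are the following:

1. For a pendulum whose admissible region is subject only to a speed bound, we give an explicit lower bound. With $h=0.78$ m, as for HRP-4 in [3], 5 cm of vertical travel can reduce the logarithmic term in (1) by at most 41 ms.
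2. For the footstep plans of Sect. II, we prove a lower bound in terms of foot size, height range and longest pause. It extends to the complete Newton–Euler equations with bounded angular momentum.
3. For the same plans, we construct generators that match this bound for the pendulum, up to an additive constant. The main one uses only vertical motion, and treats the exponential kernel in the stability constraint of [3] as a decision variable.

The last two results show that, once the height may vary, the divergence in (1) is the price of restarting after a long stop. A robot that keeps walking need not pay it.

Three of our tools are known. The Riccati decomposition of a time-varying pendulum is due to Hauser et al. [11]. The boundedness condition with a time-varying kernel is in [8]. Angular momentum about the contact point is a standard coordinate, see [10], [12].

Section II states the problem and the main result, and Sect. III proves the lower bounds. Section IV introduces the stability constraint, which Sect. V uses to build the generator. Section VI concludes, and an Appendix collects properties of height trajectories.

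## II. Problem and Approach

### A. Footstep Plans

We take the step duration $T_s$ as the unit of time. Step $j=0,1,\dots$ occupies $[j,j+1]$ and has double support on $[j+a,j+b]$, where $0<a<b<1$.

As in [3], the ZMP admissible region is a square of side $d$ with a moving center $c(t)\in\mathbb R^2$. The center starts at the origin and is at rest in single support. During the $j$-th double support it moves at constant velocity by the step vector $s_j=(s_j^x,s_j^y)$.

Fix $0<\ell<L$. For $n\in\{0,1,\dots,\infty\}$, let $\mathcal P_n$ be the class of plans such that:

- the feet alternate, i.e., $\ell\le(-1)^js_j^y\le L$;
- each step is either *idle* ($s_j^x=0$) or *travelling* ($\ell\le|s_j^x|\le L$);
- a reversal passes through an idle step, i.e., $s_j^xs_{j+1}^x\ge0$;
- step $0$ is travelling, and each *pause* (maximal run of idle steps) has at most $n$ steps.

### B. Motions and Generators

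Let $r\in\mathbb R^2$ and $z$ be the horizontal position and the height of the CoM, and let $p$ be the ZMP. Every robot on a flat floor obeys

$$z\ddot r=\mu\,(r-p)-\dot M,\qquad \mu=g+\ddot z\ge0, \tag{2}$$

where $M$ is the horizontal centroidal angular momentum per unit mass, rotated by a quarter turn. We take $\dot r,\dot z,M$ locally absolutely continuous and $p$ measurable. The variable-height pendulum is the case $M\equiv0$.

A solution of (2) on $[0,\infty)$ is *admissible* for a plan if

$$h\le z\le H,\qquad \|p-c\|_\infty\le d/2,\qquad \tilde r:=r-c\ \text{ is bounded}. \tag{3}$$

The last condition is the internal stability of [3].

A *generator with preview* $T$ assigns an admissible motion to each plan, in such a way that $(r,\dot r,z,\dot z,M)$ on $[0,t]$ depends only on $c$ on $[0,t+T]$. The generator chooses the initial state. Any recursively feasible and internally stable MPC scheme for (2)–(3), started in a feasible state, is thus a generator. We denote by $T^*$ the infimum of the previews of generators for $\mathcal P_n$ with $M\equiv0$.

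### C. Main Result

We let $H$ range over $[h,\bar H]$, where $\bar H>h$ is fixed and satisfies

$$\Big(1-\tfrac12\sqrt{\bar H/h}\Big)\Big(e^{T_s\sqrt{g/\bar H}}-1\Big)>\frac L\ell. \tag{4}$$

This prevents the effect of a step from being cancelled by more distant steps. For $T_s=0.8$ s, $h=0.78$ m and $\bar H=0.83$ m, it allows $L/\ell\le7$. Define

$$\eta=\sqrt{\frac gh},\quad \nu=\sqrt{\frac gH},\quad \bar\eta=\frac{\eta\nu}{\eta+\nu},\quad \varepsilon=\frac{H-h}H,\quad m=\min\Big\{n+1,\frac1\varepsilon\Big\}.$$

Condition (4) implies $1<\nu\le\eta<2\nu$.

Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $g,h,\bar H,a,b,\ell,L$. They do not depend on $d$, $H$ or $n$. For instance, $\eta-\nu\asymp\varepsilon$.

**Proposition 1 (main result).** *Assume (4), $h\le H\le\bar H$ and $0\le d\le L$. Then*

$$T^*=\frac1\eta\log\frac L{d_{\rm eff}}+O(1),\qquad d_{\rm eff}=d+L\,\varepsilon\sqrt m\;e^{-\bar\eta n}. \tag{5}$$

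*For $n=\infty$ we set $d_{\rm eff}=d$. If $d_{\rm eff}=0$, no finite preview suffices.*

Vertical motion thus acts as an enlargement of the foot. Three special cases deserve mention.

- If $n=\infty$ or $H=h$, then $T^*=\frac1\eta\log(L/d)+O(1)$. The logarithm in (1) and its coefficient are optimal.
- If the robot never pauses, then $d_{\rm eff}=d+L(H-h)/H$.
- If $H>h$ is fixed, then, with a constant that now depends on $H$,

$$T^*=\min\Big\{\frac1\eta\log\frac Ld,\ \ \frac{\sqrt h}{\sqrt h+\sqrt H}\,nT_s\Big\}+O(1). \tag{6}$$

The mechanism is that vertical force acts on the horizontal motion in proportion to the offset $r-p$. In a pause, the sagittal offset left by the last step decays at rate at least $\nu$. The offset needed for the next step can be built at rate at most $\eta$. The robot should therefore stand tall early in a long pause and crouch late in it.

For finite $n$, the critical moment comes about $B$ steps before the end of the longest pause, where

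$$B^*=\frac{\nu n+\log m}{\eta+\nu},\qquad B=\lfloor B^*\rfloor,\qquad \Theta=e^{-\nu(n-B^*)}=m\,e^{-\eta B^*}. \tag{7}$$

We have $n/3\le B^*\le n$. Since $\varepsilon\log m\le1$, also

$$\Theta=m^{\nu/(\eta+\nu)}e^{-\bar\eta n}\asymp\sqrt m\,e^{-\bar\eta n},\qquad d_{\rm eff}\asymp d+\varepsilon\Theta. \tag{8}$$

The proof of Proposition 1 is completed in Sect. V-D.

## III. Lower Bounds

Only the sagittal motion is needed here. In this section $\tilde r,c,p,M$ denote $x$ components, and $u=p-c$. We assume $|M|\le\bar M$ and set $\bar d=d+\bar M/\sqrt{gh}$.

### A. Stable and Unstable Components

Consider any admissible motion. By Property 2 of the Appendix, the equations

$$\dot R=R^2/z^2-gz,\qquad \dot S=gz-S^2/z^2,\quad S(0)=\sqrt{gh^3} \tag{9}$$

have solutions with values in $[\sqrt{gh^3},\sqrt{gH^3}]$, an interval of length $O(\varepsilon)$. The value $S(t)$ depends on past heights, and $R(t)$ on future ones. Put

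$$\alpha=R/z^2,\qquad \sigma=S/z^2,\qquad \varphi_t(\tau)=z(\tau)\,e^{-\int_t^\tau\alpha}.$$

By Property 3, $\varphi_t$ is convex and decreasing, and for $1\le t\le\tau$

$$h\,e^{-\eta(\tau-t)-C\varepsilon}\le\varphi_t(\tau)\le h\,e^{-\nu(\tau-t)+C\varepsilon},\qquad e^{-\int_t^\tau\sigma}\lesssim e^{-\nu(\tau-t)}. \tag{10}$$

In the coordinates $q=\tilde r/z$ and $N=z\dot{\tilde r}-\tilde r\dot z+M$, equation (2) reads

$$\dot q=(N-M)/z^2,\qquad \dot N=gzq-\mu u-z\ddot c,$$

where $\ddot c$ is a sum of impulses. The variables $U=N+Rq$ and $V=N-Sq$ decouple this system:

$$\dot U=\alpha U-\alpha M-\mu u-z\ddot c,\qquad \dot V=-\sigma V+\sigma M-\mu u-z\ddot c. \tag{11}$$

By Property 1, the forcing terms have uniformly bounded mass on unit intervals. Hence $V$ is bounded, and so is $U=V+(R+S)q$. This forces

$$U(t)=\int_t^\infty\varphi_t\,\ddot c\;\mathrm d\tau+\int_t^\infty e^{-\int_t^\tau\alpha}(\alpha M+\mu u)\,\mathrm d\tau. \tag{12}$$

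Now take a generator with preview $T$ and two plans, marked $+$ and $-$, that agree on $[0,t+T]$. The two motions share $q,N,S,V$ at time $t$. Therefore, at that time,

$$U_+-U_-=(R_+-R_-)\,q. \tag{13}$$

Both lower bounds come from comparing (12) with (13).

### B. Starting from a Standstill

Condition (1) uses only a speed bound on $c$. We first test it against that same class. Assumption (4) is not needed here.

**Proposition 2.** *Let $M\equiv0$, $d,v>0$, $H\ge h$ and $Q=(H/h)^{3/2}$. Suppose a generator with preview $T$ serves the center trajectories $c\equiv0$ and $c(\tau)=\pm v\max\{\tau-t_0,0\}$ for all $t_0>0$. Then*

$$T\ \ge\ \frac1\eta\log\frac{2v}{\eta d}-\frac1\eta\Big(\log Q+\frac{Q-1}2\Big).$$

*Proof.* We may assume $T>0$. By (9), the bounded functions $\Phi=R/z-\dot z$ and $\Psi=S/z+\dot z$ satisfy

$$\dot\Phi=\alpha\Phi-\mu,\qquad \dot\Psi=-\sigma\Psi+\mu.$$

Since $\mu\ge0$, the last integral in (12) has modulus at most $\frac d2\Phi(t)$.

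Along the motion for $c\equiv0$ we thus have $|U|\le\frac d2\Phi$. Likewise $|V|\le\frac d2\Psi+o(1)$ as $t\to\infty$. Consequently,

$$|q|=\frac{|U-V|}{R+S}\le\frac d{2z}+o(1).$$

As $z$ is bounded, we can let $t\to\infty$ along a sequence on which $\dot z(t)\to0$. For each such $t$, apply (12) and (13) to the two ramps with $t_0=t+T$. Writing $\zeta=z(t)/h$, we get

$$v\big(\varphi_t^++\varphi_t^-\big)(t+T)\le|R_+-R_-|\frac d{2z}+(R_++R_-)\frac d{2z}+o(1)\le\frac{d\,\eta hQ}\zeta+o(1).$$

The function $W$ of Property 3 satisfies $W(t+T)\le\eta Q$ and $W(t)\ge\eta\zeta^{-2}-o(1)$. By (A.2),

$$\varphi_t^\pm(t+T)\ge h\zeta\exp\Big(-\eta T-\frac{Q-\zeta^{-2}}2-o(1)\Big).$$

Combining the last two inequalities gives

$$\frac{2v}{\eta d}\le Q\,\zeta^{-2}e^{\eta T+(Q-\zeta^{-2})/2}+o(1).$$

The function $xe^{-x/2}$ increases on $[0,1]$, so the right-hand side is largest at $\zeta=1$. The claim follows in the limit. ∎

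For $h=0.78$ m and $H=0.83$ m, the subtracted term is about $0.040$ s. It vanishes for $H=h$.

### C. Walking with Pauses

For any function $\varphi$, define the weight of step $j$ by

$$w_j(\varphi)=\frac{\varphi(j+a)-\varphi(j+b)}{b-a}.$$

For a footstep plan and an integer $t\ge1$, formula (12) becomes

$$U(t)=\sum_{j\ge t}w_j(\varphi_t)\,s_j^x+O(\bar d). \tag{14}$$

Convexity gives $w_j(\varphi_t)\ge\varphi_t(j+a)-\varphi_t(j+1+a)$. Summing and using (10), we obtain for every integer $P\ge0$

$$\sum_{j\ge t+P}w_j(\varphi_t)\gtrsim e^{-\eta P}. \tag{15}$$

**Proposition 3.** *Assume (4) and $n<\infty$. If $\mathcal P_n$ has a generator with integer preview $P\ge1$ and $|M|\le\bar M$, then $e^{-\eta P}\lesssim\bar d+\varepsilon\Theta$.*

*Proof.* All plans below have the same coronal steps. They begin with a long walk with $s_j^x=L$, followed by exactly $n$ idle steps.

The value $V(1)$ does not depend on the length of that walk, once it exceeds $P+1$ steps. We can therefore take the walk so long that the transient due to $V(1)$ is below $e^{-\nu n}$ throughout the pause. By (10) and (11), after $A$ idle steps

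$$|V|\lesssim\bar d+e^{-\nu A}. \tag{16}$$

*Case $P\le B$.* After the pause, let plan $\pm$ continue forever with $s_j^x=\pm L$. Take $t$ to be $P$ steps before the end of the pause.

By (14) and (15), either $e^{-\eta P}\lesssim\bar d$ and we are done, or both $U_+\gtrsim e^{-\eta P}$ and $-U_-\gtrsim e^{-\eta P}$. In the second event, $N+\hat Rq=0$ for some $\hat R$ between $R_-$ and $R_+$. Thus $|V|=(\hat R+S)|q|$. Now (13) and (16) give

$$e^{-\eta P}\lesssim\varepsilon|q|\lesssim\bar d+\varepsilon e^{-\nu(n-P)}\le\bar d+\varepsilon\Theta.$$

*Case $P>B$ and $m=1/\varepsilon$.* Here $e^{-\eta P}\le e^{-\eta B^*}=\varepsilon\Theta$, by (7).

*Case $P>B$ and $m=n+1$.* Now $\varepsilon n\le1$, so

$$(1+B)e^{-\nu B}\lesssim m\,e^{-\eta B}\lesssim\Theta.$$

Take $t$ to be $B$ steps before the end of the pause. Both plans resume with $s_j^x=L$, but plan $-$ switches to $s_j^x=\ell$ for $j\ge t+P$. By (10), (14) and (16),

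$$|q|\lesssim|U_+|+|V|\lesssim\bar d+\Theta.$$

By (10), the logarithms of the two kernels differ by $O(\varepsilon(1+\tau-t))$. Hence

$$|\varphi_t^+(\tau)-\varphi_t^-(\tau)|\lesssim\varepsilon(1+\tau-t)e^{-\nu(\tau-t)}.$$

With $w_j^\pm=w_j(\varphi_t^\pm)$, equations (13) and (14) then yield

$$(L-\ell)\sum_{j\ge t+P}w_j^+\le|R_+-R_-||q|+L\sum_{j\ge t+B}|w_j^+-w_j^-|+O(\bar d)\lesssim\bar d+\varepsilon\Theta.$$

We conclude by (15). ∎

## IV. Construction: Enforcing Stability

From now on $M\equiv0$, and $r,c,p$ are again vectors. We attain the two terms of $d_{\rm eff}$ separately.

### A. Using the Foot

The first term is essentially the result (1) of [3]. We include a direct proof in our setting.

**Proposition 4.** *For $0<d\le L$, the class $\mathcal P_\infty$ has a generator with $z\equiv h$ and preview at most $\frac1\eta\log(L/d)+C$.*

*Proof.* For an integer $P\ge1$, put $\theta=e^{-\eta P}/(1-e^{-\eta})$ and

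$$p(t)=c(t)-\theta\,[c(t+P)-c(t+P-1)],\qquad r_u(t)=\eta\int_t^\infty e^{-\eta(\tau-t)}p(\tau)\,\mathrm d\tau.$$

The values of $c$ after $t+P$ cancel in $r_u(t)$, because $1-\theta e^{\eta P}+\theta e^{\eta(P-1)}=0$. The solution of $\dot r=\eta(r_u-r)$ with $r(0)=0$ satisfies $\ddot r=\eta^2(r-p)$ and keeps $\tilde r$ bounded. Finally, $\|p-c\|_\infty\le\theta L$, so it suffices to take the least $P$ with $\theta L\le d/2$. ∎

### B. Using the Height

For the second term we set $p=c$. The only input is $\lambda=\mu/z\ge0$, and

$$\ddot r=\lambda\tilde r,\qquad \ddot z=\lambda z-g. \tag{17}$$

A *kernel* at the integer time $k$ is a positive function $\varphi$ on $[k,\infty)$ whose *rate* $\omega=-\dot\varphi/\varphi$ is Lipschitz and satisfies

$$\nu\le\omega\le\eta,\qquad \dot\omega\le\omega^2.$$

With $P$ steps of preview, the *stability constraint* consists of three scalar equations:

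$$\begin{aligned}F_k(\varphi)&:=\varphi(k)\dot r(k)-\dot\varphi(k)\tilde r(k)-\sum_{j=k}^{k+P-1}w_j(\varphi)\,s_j=0,\\ G_k(\varphi)&:=\varphi(k)\dot z(k)-\dot\varphi(k)z(k)-g\int_k^\infty\varphi\,\mathrm d\tau=0.\end{aligned} \tag{18}$$

This is the boundedness condition of [8], with a truncated tail in the sense of [3]. Although (17) is bilinear, (18) is linear in $\varphi$.

**Proposition 5.** *Let $z(0)\in[h,H]$ and $\tilde r(0)=0$. Suppose that at each time $k$ a kernel $\varphi_k$ satisfies (18), and that $\lambda=\ddot\varphi_k/\varphi_k$ is applied on $[k,k+1]$. As long as this is done, $\lambda\ge0$, $h\le z\le H$ and $|\tilde r|\le C$. Moreover, on $[k,k+1]$, with $\omega$ the rate of $\varphi_k$,*

$$\dot{\tilde r}=-\omega\tilde r-\dot c+\int_t^{k+P}\frac{-\dot\varphi_k(\tau)}{\varphi_k(t)}\,\dot c(\tau)\,\mathrm d\tau,\qquad \dot z=-\omega z+g\int_t^\infty\frac{\varphi_k(\tau)}{\varphi_k(t)}\,\mathrm d\tau. \tag{19}$$

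*Proof.* We have $\lambda=\omega^2-\dot\omega\ge0$. By (17),

$$\frac{\mathrm d}{\mathrm dt}(\varphi_k\dot r-\dot\varphi_k\tilde r)=\dot\varphi_k\dot c,\qquad \frac{\mathrm d}{\mathrm dt}(\varphi_k\dot z-\dot\varphi_kz)=-g\varphi_k.$$

Integrating from (18) gives (19). The first equation in (19) has the form $\dot{\tilde r}=-\omega\tilde r+O(1)$, which bounds $\tilde r$. The second has the form $\dot z=\omega(\hat z-z)$ with $\hat z\in[g/\eta^2,g/\nu^2]=[h,H]$. Hence $z$ remains in $[h,H]$. ∎

## V. Construction: Algorithm and Feasibility

Let $\varepsilon>0$ and $n<\infty$. We must solve (18) at every step. The algorithm does so by making small corrections to a nominal kernel.

It has two constants: an integer $K\ge1$, chosen first, and a small $\kappa>0$. The preview is the least integer $P$ such that

$$e^{-\nu(P-B)}\le\kappa\,\varepsilon m. \tag{20}$$

Since $\varepsilon m\le1$, we have $P\ge B+K+2$ for small $\kappa$.

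### A. Nominal Kernel

Let the *age* $A_j$ be the number of consecutive idle steps immediately before time $j$. Set

$$\bar A=n-B,\qquad \Delta=\frac{\eta-\nu}2,\qquad \gamma=2\nu-\eta,\qquad \rho_0=\frac{\Delta m}{n+1}.$$

Then $\Delta\asymp\varepsilon$ and $\gamma\gtrsim1$. Define the margin

$$\rho(A)=\begin{cases}\max\{\rho_0,\ \Delta e^{-\gamma(\bar A-A)}\},&A\le\bar A,\\ \rho_0,&A>\bar A.\end{cases}$$

It satisfies

$$\rho_0\le\rho(A)\le\Delta,\qquad \sum_{A=0}^n\rho(A)\lesssim1. \tag{21}$$

The *nominal rate* $\bar\omega$ is linear between integers, with

$$\bar\omega(j)=\begin{cases}\nu+\rho(A_j),&A_j\le\bar A\quad\text{(tall)},\\ \eta-\rho_0,&A_j>\bar A\quad\text{(crouched)}.\end{cases}$$

Its truncation $\bar\omega_k(t)=\bar\omega(\min\{t,k+P\})$ is known at time $k$.

Put $\delta_j=\min\{\rho(A_j),\rho(A_{j+1})\}$. We call a positive function on $[k,\infty)$ *near-nominal* if its rate $\omega$ is Lipschitz, equals $\bar\omega_k$ after $k+P$, and satisfies

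$$|\omega-\bar\omega|+|\dot\omega-\dot{\bar\omega}|\le\delta_j\quad\text{on }[j,j+1],\qquad k\le j<k+P. \tag{22}$$

Such a function is a kernel. Indeed, $\nu+\delta_j\le\bar\omega\le\eta-\delta_j$ on $[j,j+1]$. This gives $\nu\le\omega\le\eta$ and $\dot\omega\le\eta-\nu<\nu<\nu^2$.

### B. One Iteration

At time $k$ the algorithm forms

$$\psi_k(t)=e^{-\int_k^t\bar\omega_k}\prod_{l<k}\frac{1+\beta_l(t)}{1+\beta_l(k)},\qquad \varphi_k=\psi_k\,(1+\beta_k),$$

where the correction $\beta_k$ is chosen to satisfy (18). At $k=0$ we take $\beta_0=0$, $z(0)=h$ and $\tilde r(0)=0$, and satisfy (18) through the initial velocities.

Corrections are built from four fixed smooth functions on $[0,\infty)$:

- $\chi_0\ge0$ is nonzero and supported in $(0,a)$;
- $\chi_1$ is supported in $(0,b)$, with $\chi_1(a)=1$;
- $\chi_2$ vanishes on $[a,\infty)$, with $\chi_2(0)=0$ and $\dot\chi_2(0)=1$;
- $\chi_3$ vanishes near $0$ and equals $1$ on $[1,\infty)$.

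Let $i\ge0$ be the number of consecutive idle steps starting with step $k$. For $k\ge1$, the correction $\beta_k$ is a linear combination of $\chi_0(t-k)$, $\chi_1(t-k)$ and a third function:

| Case | Third function | What it exploits |
|---|---|---|
| 1: $i=0$ | $\chi_1(t-k-1)$ | two non-collinear steps |
| 2: $1\le i\le B+K$ | $\chi_3((t-k)/i)$ | the next travelling step |
| 3: $i>B+K$ | $\chi_2(t-k)$ | the offset left by the last travelling step |

The case can be read from the preview window. The three coefficients solve the $3\times3$ linear system (18).

### C. Recursive Feasibility

**Proposition 6.** *Assume (4). There are constants $K$ and $\kappa$, independent of $H\in(h,\bar H]$ and $n<\infty$, with the following property. For every plan in $\mathcal P_n$, each iteration has a unique solution, and each $\varphi_k$ is near-nominal.*

*Proof.* We use induction on $k\ge1$. Assume that $\varphi_0,\dots,\varphi_{k-1}$ satisfy their stability constraints, and that they and $\psi=\psi_k$ are near-nominal. This holds for $k=1$. Constants below are independent of $k$, $K$ and $\kappa$, except that $C_K$ may depend on $K$.

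*Residual.* The function $\psi$ is proportional to $\varphi_{k-1}$ on $[k,k+P-1]$. By (19) at time $k$, only times after $k+P-1$ contribute to $F_k(\psi)$ and $G_k(\psi)$. Therefore

$$|F_k(\psi)|+|G_k(\psi)|\lesssim D:=\psi(k+P)\le e^{-\nu P}. \tag{23}$$

*Effect of the corrections.* For $j=k,k+1$, direct substitution gives

$$F_k\big(\psi\chi_0(\cdot-k)\big)=0,\qquad F_k\big(\psi\chi_1(\cdot-j)\big)=-\frac{\psi(j+a)}{b-a}\,s_j,\qquad F_k\big(\psi\chi_2(\cdot-k)\big)=-\tilde r(k).$$

Here $\psi(j+a)\asymp1$. The values of $G_k$ on these functions are $O(1)$, and $-G_k(\psi\chi_0(\cdot-k))\asymp1$.

We can thus solve $F_k=0$ first, and then use $\chi_0$ to solve $G_k=0$. If step $k$ is idle, $\chi_1(\cdot-k)$ changes $F_k^y$ but not $F_k^x$. The system is then triangular, in the order $F_k^x,F_k^y,G_k$.

*Case 1.* The sign conditions in the definition of $\mathcal P_n$ give

$$|\det(s_k,s_{k+1})|=|s_k^xs_{k+1}^y|+|s_k^ys_{k+1}^x|\ge\ell^2.$$

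So the system is invertible, and all three coefficients are $O(D)$. The correction is supported in $[k,k+2]$. By (20) and $n+1\le3(B+1)$,

$$\|\beta_k\|_{C^2}\lesssim\kappa\,\varepsilon m\,e^{-\nu B}\lesssim\kappa\rho_0. \tag{24}$$

*Case 2.* Write $\chi(t)=\chi_3((t-k)/i)$. Then

$$F_k^x(\psi\chi)=-\sum_{j=k+i}^{k+P-1}w_j(\psi)\,s_j^x.$$

Every kernel satisfies $w_{j+l}\le\frac\eta\nu e^{-\nu l}w_j$. By (4),

$$\frac\eta\nu\,\frac L{e^\nu-1}\le\ell\,\frac\eta\nu\Big(1-\frac\eta{2\nu}\Big)\le\frac\ell2.$$

The first term of the sum therefore dominates, and $|F_k^x(\psi\chi)|\ge\frac\ell2w_{k+i}(\psi)\gtrsim\psi(k+i)$. The coefficient of $\chi$ is consequently $O(e^{-\nu(P-i)})$.

Since $|\chi(t)|\lesssim(t-k)/i$ and $\psi(t)\le e^{-\nu(t-k)}$, we have

$$|F_k^y(\psi\chi)|+|G_k(\psi\chi)|\lesssim1/i.$$

Also $D\le e^{-\nu(P-i)}/i$. Hence the other two coefficients are $O(e^{-\nu(P-i)}/i)$. The correction is constant after $k+i$, and (20) gives

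$$|\beta_k|\le C_K\kappa,\qquad |\dot\beta_k|+|\ddot\beta_k|\lesssim\kappa\rho_0\,\frac{n+1}i\,e^{-\nu(B-i)}. \tag{25}$$

*Case 3.* Let $A=A_k$. As $A+i\le n$, we have $A<\bar A$, and so $\delta_k\ge\Delta e^{-\gamma(\bar A-A)}$.

Consider any near-nominal kernel $\varphi$ whose preview window contains $[k,k+B]$. Its rate is at least $\eta-2\rho_0$ on this interval, except on at most $\bar A-A+1$ steps, where it is at least $\nu$. Using $B\rho_0\lesssim1$ and (7),

$$\frac{\varphi(k+B)}{\varphi(k)}\lesssim e^{-\eta B+(\eta-\nu)(\bar A-A)}\lesssim\frac1m\,e^{-\nu A-\gamma(\bar A-A)}. \tag{26}$$

Applied to $\psi$ and combined with (20), this gives $D\lesssim\kappa\delta_ke^{-\nu A}$.

We claim that, if $K$ is a sufficiently large constant,

$$|\tilde r^x(k)|\gtrsim e^{-\nu A}. \tag{27}$$

Granting this, the triangular system is invertible. Since $\tilde r^y$ is bounded, all three coefficients are $O(De^{\nu A})$. The correction is supported in $[k,k+1]$, and

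$$\|\beta_k\|_{C^2}\lesssim\kappa\delta_k. \tag{28}$$

*Proof of (27).* For $t<k$, let $\omega(t)$ be the rate applied at time $t$, and put $E(t',t)=e^{-\int_t^{t'}\omega}$. With $j=\lfloor t\rfloor$, define

$$\Pi(t,\tau)=-\dot\varphi_j(\tau)/\varphi_j(t)\quad\text{for }t\le\tau\le j+P,$$

and $\Pi(t,\tau)=0$ for later $\tau$. Then $0\le\Pi(t,\tau)\le\eta e^{-\nu(\tau-t)}$. Solving (19) and exchanging the integrals yields

$$\tilde r^x(k)=-\int_0^kE(k,\tau)\big(1-J(\tau)\big)\dot c^x(\tau)\,\mathrm d\tau+\int_k^\infty\!\!\int_0^kE(k,t)\,\Pi(t,\tau)\,\mathrm dt\;\dot c^x(\tau)\,\mathrm d\tau,$$

where

$$0\le J(\tau)=\int_0^\tau E(\tau,t)\,\Pi(t,\tau)\,\mathrm dt\le\frac\eta{2\nu}.$$

The last travelling step is step $k-A-1$, which exists because step $0$ is travelling. Let $\bar E$ be the mean of $E(k,\cdot)$ over its double support. By (21) and (22), $\int_{k-A}^k\omega\le\nu A+C$. Hence $\bar E\gtrsim e^{-\nu A}$.

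That step contributes at least $(1-\frac\eta{2\nu})\ell\bar E$ in modulus to the first integral. The step $l$ places earlier contributes at most $Le^{-\nu l}\bar E$. By (4), the first integral has modulus at least

$$\Big[\Big(1-\frac\eta{2\nu}\Big)\ell-\frac L{e^\nu-1}\Big]\bar E\gtrsim e^{-\nu A}.$$

In the second integral, $\dot c^x$ vanishes for $\tau\le k+B+K$. For later $\tau$, either $\Pi(t,\tau)=0$ or (26) applies to $\varphi_{\lfloor t\rfloor}$. In both events,

$$\Pi(t,\tau)\lesssim e^{-\nu A}e^{-\nu(\tau-k-B)}.$$

The second integral is thus $O(e^{-\nu K}e^{-\nu A})$. Fixing $K$ large proves (27).

*Closing the induction.* Consider the corrections made so far whose derivatives do not vanish on a given interval $(j,j+1)$. At most two come from Case 1. At most one comes from Case 3, and it was made at time $j$. Those from Case 2 were made in a single pause, so they have distinct values of $i$. Since $(n+1)/i\le3(2+|B-i|)$,

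$$\sum_{i=1}^{B+K}\frac{n+1}i\,e^{-\nu(B-i)}\le C_K.$$

By (24), (25) and (28), every correction satisfies $|\beta_l|\le C_K\kappa$, and on $(j,j+1)$ with $j\ge k$

$$\sum_{l\le k}\big(|\dot\beta_l|+|\ddot\beta_l|\big)\le C_K\,\kappa\,\delta_j.$$

The rates of $\varphi_k$ and $\psi_{k+1}$ differ from $\bar\omega_k$ and $\bar\omega_{k+1}$, respectively, by $-\sum_{l\le k}\dot\beta_l/(1+\beta_l)$. This sum vanishes after $k+P$. For a sufficiently small $\kappa$, independent of $k$, both functions are therefore positive and near-nominal. ∎

### D. Combining the Bounds

*Proof of Proposition 1.* A generator with preview $T$ also has preview $\lfloor T\rfloor+1$. Proposition 3 and (8) therefore give the lower bound for finite $n$, including nonexistence when $d_{\rm eff}=0$. The case $n=\infty$ follows by letting $n\to\infty$, since $\mathcal P_n\subset\mathcal P_\infty$.

For the upper bound, first let $\varepsilon>0$ and $n<\infty$. Propositions 5 and 6 provide a generator with $p=c$ and preview $P$. By (7) and (20),

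$$\eta P\le\log\frac m\Theta+\frac\eta\nu\log\frac1{\varepsilon m}+C\le\log\frac1{\varepsilon\Theta}+C.$$

The second inequality uses $(\frac\eta\nu-1)\log\frac1{\varepsilon m}\lesssim\varepsilon\log\frac1\varepsilon\le1$.

When $d>0$, Proposition 4 provides another generator. If $d_{\rm eff}>0$, at least one of the two is available. Choosing the shorter preview and using (8) gives (5). ∎

Three further facts follow from the proofs.

- **Vertical forces are mild.** In the construction $\lambda=\eta^2+O(\varepsilon)$. The vertical ground force differs from the weight by a fraction $O(\varepsilon)$.

- **Nonstop walks may turn.** For $n=0$ only Case 1 occurs, and it uses only $\|s_j\|_\infty\le L$ and $|\det(s_j,s_{j+1})|\ge\ell^2$. All plans with these two properties can be walked on point feet with preview $\frac1\eta\log(1/\varepsilon)+C$.

- **Formula (6) also holds for the full support polygon.** Allow the ZMP to range over the convex hull of both feet in double support. The upper bound is unaffected. Sagittally, $|u|\le d/2$ on idle steps and $|u|\le L+d/2$ on the others, so (16) persists. Integration by parts rewrites (12) as $U(t)=\int_t^\infty\ddot\varphi_t\,(p^x-c^x(t))\,\mathrm d\tau$, which is monotone in $p^x$. Comparison with a restart delayed by one step then gives the same bounds on $U_\pm$ as in the first case of Proposition 3. Hence $e^{-\eta P}\lesssim d+e^{-\nu(n-P)}$ for $P\le n$, which is the lower bound in (6).

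## VI. Conclusions

We have determined, up to an additive constant, the preview needed by a variable-height pendulum on the plans $\mathcal P_n$, under assumption (4). This answers in two parts the question of how far the IS-MPC condition (1) can be improved:

- For a robot that must restart after arbitrarily long stops, its logarithmic growth is optimal among all height strategies.
- When pauses are bounded, any positive height range keeps the preview finite as the foot shrinks to a point.

We have not computed the constant in (5), so that formula is a scaling law rather than a tuning rule. Only Proposition 2 gives numerical values. The construction does not model friction, torque or leg-length limits and has not been simulated. Such limits cannot invalidate the lower bounds. It remains open whether (5) holds without assumption (4), or when sagittal steps shorter than $\ell$ are allowed.

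## Appendix

Throughout, $h\le z\le H$ and $\mu=g+\ddot z\ge0$ on $[0,\infty)$. Assumption (4) is not used.

**Property 1.** *We have $\dot z\le\sqrt{2g(H-z)}$. For $t\ge1$, also $|\dot z(t)|\le H-h+g/2$ and $\int_t^{t+1}\mu\lesssim1$.*

*Proof.* Whenever $t+\tau\ge0$,

$$H\ge z(t+\tau)\ge z(t)+\dot z(t)\tau-g\tau^2/2.$$

Take $\tau=\dot z(t)/g$ when this is positive, and then $\tau=\pm1$. The integral equals $g+\dot z(t+1)-\dot z(t)$. ∎

**Property 2.** *Equations (9) have solutions on $[0,\infty)$ with values in $I=[\sqrt{gh^3},\sqrt{gH^3}]$.*

*Proof.* The quantity $X^2/z^2-gz$ is nonpositive at the left endpoint of $I$ and nonnegative at the right one. So $I$ is forward invariant for $S$ and backward invariant for $R$. Solve for $R$ backward from terminal times tending to infinity, with terminal values in $I$. The Arzelà–Ascoli theorem gives a locally uniform limit, which is a solution. ∎

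**Property 3.** *Let $W=\alpha+\dot z\,(1/h-1/z)$. Then $W\le\eta(H/h)^{3/2}$. The function $\varphi_t$ is convex and decreasing, with $\ddot\varphi_t=(\mu/z)\varphi_t$. For $t\le\tau$,*

$$\min\Big\{\int_t^\tau\alpha,\ \int_t^\tau\sigma\Big\}\ge\nu(\tau-t)-\frac34\log\frac Hh, \tag{A.1}$$

$$\varphi_t(\tau)\ge z(t)\exp\Big(-\eta(\tau-t)-\frac{W(\tau)-W(t)}{2\eta}\Big). \tag{A.2}$$

*In particular, (10) holds.*

*Proof.* By (9),

$$2\alpha-\frac{\dot R}R=\alpha+\frac g{z\alpha}\ge2\nu,\qquad 2\sigma+\frac{\dot S}S=\sigma+\frac g{z\sigma}\ge2\nu.$$

Integration and Property 2 give (A.1).

The rate of $\varphi_t$ is $\omega=\alpha-\dot z/z$, and (9) gives $\dot\omega=\omega^2-\mu/z$. Hence $\ddot\varphi_t=(\mu/z)\varphi_t\ge0$. By (A.1), $\varphi_t$ tends to zero. Being positive and convex, it is decreasing.

Since $\mu\ge0$, we have $\mu/z\le\mu/h=\eta^2+\ddot z/h$. As $W=\omega+\dot z/h$, it follows that

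$$2\eta\omega\le\omega^2+\eta^2=\dot\omega+\mu/z+\eta^2\le\dot W+2\eta^2.$$

Integration gives (A.2).

Write $\zeta=z/h$ and $Q=(H/h)^{3/2}$. Property 1 gives $\dot z\le\eta h\sqrt{2(H/h-1)}\le\eta hQ$. Therefore

$$W\le\eta Q\,(\zeta^{-2}+1-\zeta^{-1})\le\eta Q.$$

Finally, Properties 1 and 2 give $W=\eta+O(\varepsilon)$ on $[1,\infty)$. Together with (A.1) and (A.2), this proves (10). ∎

## References

[1] S. Kajita, F. Kanehiro, K. Kaneko, K. Fujiwara, K. Harada, K. Yokoi, and H. Hirukawa, "Biped walking pattern generation by using preview control of zero-moment point," in *IEEE Int. Conf. on Robotics and Automation*, 2003.

[2] P.-B. Wieber, "Trajectory free linear model predictive control for stable walking in the presence of strong perturbations," in *IEEE-RAS Int. Conf. on Humanoid Robots*, 2006.

[3] N. Scianca, D. De Simone, L. Lanari, and G. Oriolo, "MPC for humanoid gait generation: Stability and feasibility," *IEEE Trans. on Robotics*, 2020. arXiv:1901.08505.

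[4] Z. Liu and N. Ozay, "On the value of preview information for safety control," arXiv:2103.10625, 2021.

[5] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[6] T. Koolen, M. Posa, and R. Tedrake, "Balance control using center of mass height variation: Limitations imposed by unilateral contact," in *IEEE-RAS Int. Conf. on Humanoid Robots*, 2016.

[7] B. J. van Hofslot, R. Griffin, S. Bertrand, and J. Pratt, "Balancing using vertical center-of-mass motion: A 2-D analysis from model to robot," *IEEE Robotics and Automation Letters*, 2019.

[8] S. Caron, A. Escande, L. Lanari, and B. Mallein, "Capturability-based pattern generation for walking with variable height," *IEEE Trans. on Robotics*, 2020. arXiv:1801.07022.

[9] Q. Nguyen, A. Agrawal, X. Da, W. C. Martin, H. Geyer, J. W. Grizzle, and K. Sreenath, "Dynamic walking on randomly-varying discrete terrain with one-step preview," in *Robotics: Science and Systems*, 2017.

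[10] M. Dai, X. Xiong, and A. Ames, "Bipedal walking on constrained footholds: Momentum regulation via vertical COM control," in *IEEE Int. Conf. on Robotics and Automation*, 2022. arXiv:2104.10367.

[11] J. Hauser, A. Saccon, and R. Frezza, "Achievable motorcycle trajectories," in *IEEE Conf. on Decision and Control*, 2004.

[12] Y. Gong and J. W. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170, 2021.
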